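\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\Mode}{Mode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\keywords}[1]{\par\bigskip\noindent\textbf{Keywords:} #1\par}

\title{Dimension-Free Bounds on the Number of Modes of a\\ Gaussian Mixture Density, and Where They Fail}
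\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The number of modes of a homoscedastic $k$-component Gaussian mixture is bounded independently of the dimension $d$. We ask whether this remains true when the means are bounded and the ratio of the covariance eigenvalues is at most $\kappa$. For every $k\ge3$ there is a phase transition. If the bound on the means is not too small, a dimension-free bound holds below a critical ratio $\kappa_\ast$ and fails above it, where
\[
1<\kappa_\ast\le\min\{7,\,1+C/k\}.
\]
In particular, three Gaussians with diagonal covariances and any ratio $\kappa>7$ can have a number of modes proportional to $d$. A dimension-free bound survives for modes of relative prominence at least $\eps$. Their number is
\[
O\bigl(\log^{k-2}(1/\eps)\bigr)
\]
for every $\kappa$, and for each $k$ this order is attained when $\kappa$ and the bound on the means are large. For two components we solve the problem exactly: for $n\ge2$, there can be $n+1$ modes if and only if $d\ge n$ and $\kappa>(1+t_n)/(1-t_n)$, where $t_n$ is the largest zero of the $n$th orthogonal polynomial for the weight $1-|t|$. Finally, we construct mixtures on Hilbert space with a closed curve, or a whole sphere, of modes.
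\end{abstract}

\keywords{Gaussian mixture; mode counting; eigenvalue constraints; Gauss quadrature; modal clustering.}

\section{Introduction}\label{sec:intro}

A fitted Gaussian mixture offers two notions of cluster. One may assign an observation to its most probable component, or to the mode reached from it by ascending the density \citep{LiRayLindsay2007}. The second rule can produce more clusters than there are components \citep{CarreiraPerpinanWilliams2003}, and it is natural to ask how many more.

\citet{RayLindsay2005} confined the critical points of a $k$-component mixture in $\R^d$ to a ridgeline manifold of dimension at most $k-1$, and \citet{RayRen2012} showed that the maximum for two components is $d+1$ modes. General bounds were obtained by \citet{AEH2019} and sharpened by \citet{Nguyen2026}. These bounds assumed a finite modal set. The assumption was removed by \citet{Wang2026} for equal covariances, and by \citet{AmendolaRodriguez2026} and \citet{Okuno2026} in general. For three components with equal covariances the maximum is four \citep{OkaharaKobayashi2026}, and separation conditions giving one mode per component appear in \citet{Nguyen2027}.

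Our starting point is a contrast in \citet{Nguyen2026}. His homoscedastic bound on the number of nondegenerate critical points,
\[
U_{\mathrm{aug,hom}}(k)=2^{\binom{k-1}{2}+1}(2k)^{k-1},
\]
does not involve $d$, whereas his heteroscedastic upper and lower bounds both grow polynomially in $d$. Mixtures used in practice lie between these two cases. The unrestricted likelihood is unbounded, and a standard remedy is to bound the ratio of the largest to the smallest covariance eigenvalue by a constant $\kappa$ \citep{Hathaway1985,GarciaEscuderoEtAl2018}. The \texttt{tclust} package, for example, takes $\kappa=12$ by default \citep{FritzEtAl2012}. The lower bounds just cited impose no such restriction. The covariance-dependent results of \citet{RayLindsay2005} and \citet{KabataEtAl2024} concern two components and treat other features of the covariances. To our knowledge, it was not known whether an eigenvalue constraint keeps the number of modes bounded as the dimension grows.

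We answer this question. Let $m(d,k;\kappa,D)$ be the largest number of modes when the means have norm at most $D$ and the precision matrices have eigenvalues in $[1,\kappa]$. Let $m_\eps(k;\kappa,D)$ be the largest number of modes of prominence at least $\eps$, taken over all dimensions; see Definition~\ref{def:bump}. The mixing weights are unrestricted. Our results are the following.
\begin{enumerate}[1.]
\item For $k\ge3$ and $D\ge3$, the critical ratio
\[
\kappa_\ast(k,D)=\sup\Bigl\{\kappa\ge1:\ \sup_d m(d,k;\kappa,D)<\infty\Bigr\}
\]
satisfies $1<\kappa_\ast(k,D)\le\min\{7,1+C/k\}$, with $C$ an absolute constant (Corollary~\ref{cor:transition}). For $\kappa>7$ we have $m(d,k;\kappa,D)\ge cd$. Thus the homoscedastic case is stable for each $k$, but no ratio $\kappa>1$ gives a dimension-free bound for all $k$.
\item For all $k\ge2$, $\kappa$ and $D$, and for $0<\eps\le1/2$,
\[
m_\eps(k;\kappa,D)\le C(k,\kappa,D)\log^{k-2}(1/\eps).
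\]
For every $k$, a matching lower bound holds when $\kappa$ and $D$ are large (Theorems~\ref{thm:prominent-upper} and~\ref{thm:prominent-lower}).
\item For two components we find the exact maximum for every $d$ and $\kappa$, with no restriction on the means (Theorem~\ref{thm:two}). Its supremum over $d$ is finite, and is asymptotic to $\frac12j_{1,1}\sqrt\kappa$ as $\kappa\to\infty$. Here $j_{1,1}=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$.
\item \citet{Nguyen2026} asked whether a modal set can contain a connected region with more than one point. The finiteness theorems exclude this in $\R^d$. We show that it happens on Hilbert space, already with three components and any $\kappa>7$ (Theorem~\ref{thm:hilbert}).
\end{enumerate}

The last phenomenon drives the lower bounds. We first construct an infinite-dimensional mixture with a ridge of exactly constant height, and then corrugate the ridge and pass to finite dimension by quadrature. The main difficulty is to make the ridge exactly flat while keeping the eigenvalue ratio finite.

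Section~\ref{sec:prelim} reduces the problem to a function on the simplex. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, Section~\ref{sec:regions} treats connected modal regions, and Section~\ref{sec:conclusion} lists what remains open. External results are stated in Appendix~\ref{app:external}, and three longer proofs are given in Appendix~\ref{app:proofs}.

\section{Notation and technical preliminaries}\label{sec:prelim}

\subsection{Elementary definitions}

Let $\Phi=\sum_{i=1}^k\alpha_i\phi_i$, where $\alpha_i>0$ and $\phi_i$ is the Gaussian density on $\R^d$ with mean $\mu_i$ and precision matrix $A_i$. We do not distinguish $\Phi$ from its positive multiples. We write $\Crit(\Phi)$ and $\Mode(\Phi)$ for its sets of critical points and local maxima. The class $\mathcal G(d,k;\kappa,D)$ consists of the mixtures with
\[
\|\mu_i\|\le D,\qquad I\preceq A_i\preceq\kappa I\qquad(i=1,\dots,k),
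\]
and $m(d,k;\kappa,D)$ is the supremum of $|\Mode(\Phi)|$ over this class.

We write $\Delta\subset\R^k$ for the probability simplex, $\ell(t)=t\log t$, and $H(w)=-\sum_i\ell(w_i)$. An affine function on $\Delta$ is identified with the linear form that agrees with it there. The Chebyshev polynomials are denoted $T_n$. Positive constants $c$ and $C$ may change from line to line, but never depend on $d$, $n$ or $\eps$.

\begin{definition}\label{def:bump}
Let $f$ be continuous on $\R^d$ or on $\Delta$. An $\eps$-bump of $f$ is a compact set $K$, with nonempty boundary relative to the domain of $f$, such that
\[
\max_Kf\ge\eps+\max_{\partial K}f.
\]
Let $N_\eps(f)$ be the largest number of pairwise disjoint $\eps$-bumps. We call $N_\eps(\log\Phi)$ the number of modes of prominence at least $\eps$, and put
\[
m_\eps(k;\kappa,D)=\sup\{N_\eps(\log\Phi):d\ge1,\ \Phi\in\mathcal G(d,k;\kappa,D)\}.
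\]
\end{definition}

Every bump has a local maximum in its interior, so $N_\eps(\log\Phi)\le|\Mode(\Phi)|$. If $|f-g|\le\eps/4$, then $N_{\eps/2}(g)\ge N_\eps(f)$.

\subsection{A variational reduction to the simplex}

Write $\alpha_i\phi_i=e^{q_i}$ and define
\[
\psi(w)=\max_x\sum_iw_iq_i(x),\qquad \Psi=H+\psi\quad\text{on }\Delta.
\]
The maximum is attained only at the ridgeline point $X(w)=(\sum_iw_iA_i)^{-1}\sum_iw_iA_i\mu_i$ of \citet{RayLindsay2005}. Let $W(x)\in\Delta$ be the vector of posterior probabilities $e^{q_i(x)}/\Phi(x)$. The next lemma rests on the variational principle behind the EM algorithm; cf.\ \citet{NealHinton1998} and \citet{LiRayLindsay2007}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}[(a)]
\item The maps $X$ and $W$ are mutually inverse between the local maxima of $\Psi$ and those of $\log\Phi$, and they preserve heights. The local maxima of $\Psi$ lie in the interior of $\Delta$.
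\item For every $\eps>0$, we have $N_\eps(\log\Phi)\ge N_\eps(\Psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\mathcal L(w,x)=H(w)+\sum_iw_iq_i(x)$ is strictly concave in each argument. Its maximum over $w$ is $\log\Phi(x)$, attained at $W(x)$, and its maximum over $x$ is $\Psi(w)$. Hence
\begin{equation}\label{eq:two-ineq}
\log\Phi(x)\le\Psi(W(x)),\qquad \Psi(w)\le\log\Phi(X(w)).
\end{equation}
Let $w$ be a local maximum of $\Psi$ and $x=X(w)$. Since $\mathcal L(\cdot,x)\le\Psi$ with equality at $w$, the point $w$ is a local maximum of $\mathcal L(\cdot,x)$. Thus $w=W(x)$, which is interior, and $\Psi(w)=\log\Phi(x)$. The first inequality in \eqref{eq:two-ineq} and the continuity of $W$ now show that $x$ is a mode. The converse is symmetric.

For (b), let $K$ be an $\eps$-bump of $\Psi$, let $h=\max_{\partial K}\Psi$, and put
\[
K'=\{x:W(x)\in K,\ \log\Phi(x)\ge h\}.
\]
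This set is compact, and $\log\Phi\le h$ on $\partial K'$ by \eqref{eq:two-ineq}. Let $w$ maximize $\Psi$ on $K$ and put $x=X(w)$. By concavity of $\mathcal L(\cdot,x)$, we have $\Psi\ge h+\eps$ on the segment from $w$ to $W(x)$. This segment therefore misses $\partial K$, so $x\in K'$, and $\log\Phi(x)\ge h+\eps$. Disjoint sets $K$ give disjoint sets $K'$.
\end{proof}

\subsection{Admissible functions}

\begin{definition}\label{def:admissible}
A function on $\Delta$ is $(\kappa,D)$-admissible if it has the form
\begin{equation}\label{eq:admissible}
\psi(w)=\gamma\cdot w+\int\frac{(b\cdot w)^2}{2\,a\cdot w}\,d\sigma(a,b),
\end{equation}
where $\gamma\in\R^k$ and $\sigma$ is a finite positive measure with compact support in $[1,\kappa]^k\times\R^k$ such that $\int b_i^2\,d\sigma\le D^2$ for every $i$.
\end{definition}

Any positive linear form whose coefficients have ratios at most $\kappa$ may serve as a denominator, after division by its smallest coefficient. Sums of admissible functions are admissible, and the values of $D^2$ add.

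\begin{lemma}\label{lem:realize}
Let $\psi$ be $(\kappa,D)$-admissible. If $\sigma$ is supported on at most $d$ points, then $\psi$ arises from a mixture in $\mathcal G(d,k;\kappa,D)$ with diagonal covariances. In general,
\[
m_{\eps/2}(k;\kappa,D)\ge N_\eps(H+\psi).
\]
\end{lemma}

\begin{proof}
If $\sigma$ has masses $\sigma_j\ge0$ at $(a_j,b_j)$ for $j=1,\dots,d$, take
\[
q_i(x)=\gamma_i+\sum_{j=1}^d\Bigl(\sqrt{\sigma_j}\,b_{ji}x_j-\tfrac12a_{ji}x_j^2\Bigr).
\]
Maximizing coordinate by coordinate gives \eqref{eq:admissible}, and $\|\mu_i\|^2=\sum_j\sigma_jb_{ji}^2/a_{ji}^2\le D^2$. A general $\psi$ is a uniform limit of such finite sums, rescaled slightly to retain the bound $D$. Now apply Lemma~\ref{lem:dual}(b).
\end{proof}

\section{Upper bounds on the number of modes}\label{sec:upper}

\subsection{The normalized critical system}

As in \citet{Nguyen2026}, we eliminate $x$ in favor of $k-1$ ratios. Here we also let the ratios be complex. Write $\Phi=\sum_i\beta_ie^{p_i}$, with $\sum_i\beta_i=1$ and $p_i(x)=-\frac12(x-\mu_i)^\top A_i(x-\mu_i)$. On the tube
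\[
\mathcal T=\{s\in\C^{k-1}:|\operatorname{Im}s_i|<\pi/3\text{ for all }i\},
\]
with the convention $s_k=0$, define
\[
y_i=\beta_ie^{s_i},\qquad x(s)=\Bigl(\sum_iy_iA_i\Bigr)^{-1}\sum_iy_iA_i\mu_i,\qquad r_i(s)=p_i(x(s))-p_k(x(s)).
\]
Let $F(s)=s-r(s)\in\C^{k-1}$.

\begin{lemma}\label{lem:normalized}
Let $\Phi\in\mathcal G(d,k;\kappa,D)$ and $B=\kappa(2\kappa+1)^2D^2$. Then $r$ is holomorphic on $\mathcal T$, with $|r_i|\le B$. For $t\in\R^{k-1}$ and $t_k=0$, the critical points of $\Phi_t=\sum_ie^{t_i}\beta_ie^{p_i}$ are in bijection with the real solutions of $F(s)=t$.
\end{lemma}

\begin{proof}
The Hermitian part of $\sum_iy_iA_i$ is at least $\frac12\sum_i|y_i|\,I$. So this matrix is invertible and $\|x(s)\|\le2\kappa D$, which gives the bound on $r$. A point $x$ is critical for $\Phi_t$ exactly when $x=x(s)$ for the vector $s$ with $s_i=t_i+p_i(x)-p_k(x)$. This vector solves $F(s)=t$, and every real solution arises in this way from $x=x(s)$.
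\end{proof}

\subsection{Prominent modes}

Bounded holomorphic maps admit no Bézout bound in general, but they do admit bounds for zeros that persist under perturbation; see \citet{BuhovskyEtAl2024} for results of this kind. We obtain the exponent we need by averaging over the weights. One of the $k-1$ equations then costs only a constant factor.

\begin{theorem}[Dimension-free bound for prominent modes]\label{thm:prominent-upper}
For $k\ge2$, $\kappa\ge1$ and $D>0$, there is a constant $C=C(k,\kappa,D)$ such that
\[
m_\eps(k;\kappa,D)\le C\log^{k-2}(1/\eps)\qquad(0<\eps\le1/2).
\]
\end{theorem}

\begin{proof}
Let $\Phi\in\mathcal G(d,k;\kappa,D)$ have $N$ disjoint $\eps$-bumps of $\log\Phi$. If $|t_i|\le\eps/3$ for all $i$, then $|\log\Phi_t-\log\Phi|\le\eps/3$, so each bump contains a mode of $\Phi_t$. By Lemma~\ref{lem:normalized}, $F(s)=t$ has at least $N$ solutions in the real cube $Q=[-B-1,B+1]^{k-1}$. By Sard's theorem these solutions are nondegenerate for almost every $t$.

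Let $\omega$ be the uniform probability measure on $[-\eps/3,\eps/3]$, and put
\[
G(z)=\int\log|z-t|\,d\omega(t),\qquad u_i=G\circ F_i.
\]
The function $G$ is continuous and subharmonic, with $dd^cG=\omega$ and $G\ge\log(\eps/3)-1$. Where $F$ is locally biholomorphic, the positive measure $dd^cu_1\wedge\dots\wedge dd^cu_{k-1}$ is the pullback of $\omega^{\otimes(k-1)}$. Its mass on $Q$ is therefore at least $N$.

Fix an open box $U$ with $[-B-2,B+2]^{k-1}\subset U\Subset\mathcal T$. Theorem~\ref{thm:CLN} gives
\[
N\le C\,\|u_1\|_{L^1(U)}\prod_{i=2}^{k-1}\|u_i\|_{L^\infty(U)}.
\]
Each supremum norm is at most $C\log(1/\eps)$. The function $u_1$ is bounded above on compact subsets of $\mathcal T$, uniformly in $\Phi$ and $\eps$. At $s=(B+2,0,\dots,0)$ we have $F_1\ge2$, and hence $u_1\ge0$. The second part of Theorem~\ref{thm:CLN} now gives $\|u_1\|_{L^1(U)}\le C$.
\end{proof}

\subsection{Nearly homoscedastic mixtures}

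Finiteness of the real critical set does not by itself control the effect of a perturbation. We therefore apply the transcendence argument of \citet{Wang2026} to complex zeros, whose multiplicities are stable.

\begin{theorem}[Stability of the homoscedastic case]\label{thm:subcritical}
For every $k\ge2$ and $D>0$, there are $\kappa>1$ and $C<\infty$ such that $|\Crit(\Phi)|\le C$ for all $d$ and all $\Phi\in\mathcal G(d,k;\kappa,D)$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of mixtures with $\kappa\to1$ and $|\Crit(\Phi)|\to\infty$. Pass to a subsequence along which $\beta\in\Delta$ and the $k\times k$ Gram matrix $(G_{ij})$ of the means converge. Since $\|A_i-I\|\le\kappa-1$, the functions $r_i$ converge uniformly on $\mathcal T$ to
\[
\bar r_i(s)=\frac{\sum_j(G_{ij}-G_{kj})\beta_je^{s_j}}{\sum_j\beta_je^{s_j}}-\frac{G_{ii}-G_{kk}}2,
\]
where $\beta$ and $G_{ij}$ now denote the limits.

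Suppose that $\bar F(s)=s-\bar r(s)$ has a nonisolated zero in $\mathcal T$. Then its zero set contains a nonconstant holomorphic curve $s(z)$. Let $\rho\ge1$ be the dimension of the $\mathbb Q$-span of the functions $s_i(z)-s_i(0)$. The field $\C(e^{s_1},\dots,e^{s_{k-1}})$ has transcendence degree at most $\rho$, and it contains every $s_i=\bar r_i(s)$. This contradicts Theorem~\ref{thm:Ax}.

Thus $\bar F$ has finitely many real zeros, each isolated in $\C^{k-1}$. Along the sequence, the real zeros of $F$ are bounded and accumulate only at these points. By Rouché's theorem in several variables, their number is eventually at most the sum of the multiplicities of these zeros of $\bar F$. This contradicts Lemma~\ref{lem:normalized} and the choice of the sequence.
\end{proof}

\subsection{The exact bound for two components}

Put $m(d,2;\kappa)=\sup_Dm(d,2;\kappa,D)$, which is at least $2$. Let $t_n$ be the largest zero of the orthogonal polynomial of degree $n$ for the weight $1-|t|$ on $[-1,1]$, and set $\kappa_n=(1+t_n)/(1-t_n)$.

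\begin{theorem}\label{thm:two}
For $n\ge2$,
\[
m(d,2;\kappa)\ge n+1\quad\Longleftrightarrow\quad d\ge n\ \text{ and }\ \kappa>\kappa_n.
\]
Consequently, $\max_dm(d,2;\kappa)\sim\frac12j_{1,1}\sqrt\kappa$ as $\kappa\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

Letting $\kappa\to\infty$ recovers the value $d+1$ of \citet{RayRen2012}. The theorem also shows that attaining this value requires a ratio of order $d^2$. Table~\ref{tab:two} gives the first thresholds.

\begin{table}[htbp]
\centering
\caption{The eigenvalue ratio that two components must exceed to have $n+1$ modes.}
\label{tab:two}
\small
\begin{tabular}{lcccc}
\toprule
$n+1$ & 3 & 4 & 5 & 6\\
\midrule
$t_n$ & $\sqrt{1/6}$ & $\sqrt{2/5}$ & $0.7509$ & $0.8214$\\
$\kappa_n$ & $2.38$ & $4.44$ & $7.03$ & $10.20$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower bounds on the number of modes}\label{sec:lower}

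\subsection{Three components}

Fix $\eta\in[1/7,1/6)$ and put $\delta=\eta^2(1+2\eta)$, so that $\delta<1/27$. For $1\le i<j\le3$, let
\[
h_{ij}=\frac{w_i-w_j}2,\qquad M_{ij}=\eta+\frac{w_i+w_j}2,
\]
and define
\begin{equation}\label{eq:psi-three}
\psi_0(w)=\sum_{i<j}\int_{-1}^1\frac{h_{ij}^2}{M_{ij}+th_{ij}}\,(1-|t|)\,dt.
\end{equation}
The denominators have coefficients in $[\eta,1+\eta]$. After they are divided by $\eta$, each pair contributes $1/(2\eta)$ times the mass of its weight to $\int b_i^2\,d\sigma$ and to $\int b_j^2\,d\sigma$. Thus $\psi_0$ is $(1+1/\eta,3)$-admissible. This remains true if the three weights are replaced by positive measures on $[-1,1]$ of masses at most $3/2$, $1$ and $1$, because $5/(4\eta)<9$.

\begin{proposition}\label{prop:cubic}
The set of local maxima of $\Psi_0=H+\psi_0$ is the closed curve
\[
V=\{w\in\Delta:w_1w_2w_3=\delta\},
\]
and every point of $V$ is a global maximum.
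\end{proposition}

\begin{proof}
By Taylor's formula, the integral in \eqref{eq:psi-three} equals $\ell(w_i+\eta)+\ell(w_j+\eta)-2\ell(M_{ij})$. Hence $\Psi_0=\sum_ig(w_i)$, where
\[
g(t)=-\ell(t)+2\ell(t+\eta)-2\ell\bigl((1+2\eta-t)/2\bigr).
\]
Up to an additive constant,
\[
g'(t)=\log\frac{(t+\eta)^2(1+2\eta-t)}{t}=\log\bigl(2\eta+3\eta^2+p(t)\bigr),\qquad p(t)=t-t^2+\frac\delta t.
\]
An interior point is therefore critical if and only if $p(w_1)=p(w_2)=p(w_3)$. On $\Delta$ we have the identity
\[
p(w_i)-p(w_j)=\frac{(w_i-w_j)(w_1w_2w_3-\delta)}{w_iw_j}.
\]
So the critical set consists of $V$ and the barycenter. The barycenter is a strict local minimum, since $p'(1/3)=1/3-9\delta>0$. No boundary point is a local maximum, since $H$ has infinite inward slope there. Finally, $V$ is a level set of the strictly concave function $\sum_i\log w_i$, so it is a smooth connected curve, and $\Psi_0$ is constant on it. This constant must be the maximum.
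\end{proof}

\begin{theorem}\label{thm:three}
For every $\kappa>7$ there is $c>0$ such that
\[
m(d,3;\kappa,3)\ge cd\qquad(d\ge1).
\]
The bound is attained by mixtures with diagonal covariances.
\end{theorem}

\begin{proof}
Choose $\eta$ with $1+1/\eta\le\kappa$. Put $\xi=h_{12}/M_{12}$, so that $|\xi|\le(1+2\eta)^{-1}$, and define $\zeta\in(-1,1)$ by $\xi=-4\zeta/(1+\zeta^2)$. The classical Cauchy transform of the Chebyshev polynomials of the second kind gives
\[
\int_{-1/2}^{1/2}\frac{\sin((j+1)\arccos2t)}{1+t\xi}\,dt=\frac\pi4(1+\zeta^2)\zeta^j\qquad(j\ge0).
\]
Let $P(\zeta)=\sum_jc_j\zeta^j$ be a real polynomial with $\sum_j|c_j|\le1/2$. Add $\sum_jc_j\sin((j+1)\arccos2t)$, for $|t|\le1/2$, to the weight of the pair $(1,2)$. The weight stays nonnegative and has mass at most $3/2$, and $\Psi_0$ becomes
\[
\Psi_P=\Psi_0+\frac{\pi h_{12}^2(1+\zeta^2)}{4M_{12}}\,P(\zeta).
\]

The level sets of $\zeta$ are line segments, and $V$ is strictly convex. Hence there is a point of $V$ with $h_{12}\ne0$ near which $\zeta$ and $Z=w_1w_2w_3-\delta$ are coordinates. Fix a small coordinate rectangle $\{|v|\le1,\ |Z|\le Z_0\}$, where $v$ is an affine function of $\zeta$. Take $P=C^{-n}T_n(v)$, with $C$ large enough that $\sum_j|c_j|\le1/2$ for every $n\ge1$.

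At least $\lfloor(n-1)/2\rfloor$ of the intervals between consecutive zeros of $T_n$ have $T_n\ge0$, and they are disjoint. Each gives a subrectangle. For large $n$ we have $\Psi_P\le\max\Psi_0$ on its boundary, while $\Psi_P\ge\max\Psi_0+cC^{-n}$ at the point where $Z=0$ and $T_n=1$. These subrectangles are thus disjoint $cC^{-n}$-bumps.

Now replace each of the three weights by its $N$-point Gauss quadrature rule. Such a rule is positive, has its nodes in $[-1,1]$, and is exact in degrees below $2N$. Expanding the integrand as a geometric series in $t$ shows that the error is $O((1+2\eta)^{-2N})$, uniformly on $\Delta$ and in $n$. (The same use of quadrature to approximate entropies appears in \citealp{FawziEtAl2019}.) The bumps therefore survive when $N$ is a sufficiently large constant multiple of $n$. Lemmas~\ref{lem:realize} and~\ref{lem:dual} give at least $\lfloor(n-1)/2\rfloor$ modes in every dimension $d\ge3N$.
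\end{proof}

\subsection{A sphere of maxima}

To match Theorem~\ref{thm:prominent-upper}, we need a flat ridge of dimension $k-2$. The function $\psi=-H$ would make the whole simplex flat, but its singularities on the faces $w_i=0$ are incompatible with a finite ratio. We shall remove these singularities without changing $\psi$ to first order along a hypersurface. The first lemma provides the room to make such corrections.

\begin{lemma}\label{lem:margin}
Let $0<\eta\le s\le1$. Let $\nu$ be a signed measure of total variation at most $1/2$ on the family of forms
\[
L(w)=\lambda_0+\lambda\cdot w,\qquad s\le\lambda_0\le1,\quad\lambda_i\ge0,\quad\sum_{i=1}^k\lambda_i\le1.
\]
Then $\sum_i\ell(w_i+\eta)+\int\ell(L)\,d\nu(L)$ is $(1+1/\eta,D)$-admissible, with $D$ depending only on $k$, $\eta$ and $s$.
\end{lemma}

\begin{proof}
If $U$ and $U'$ are positive linear forms whose coefficients have ratios at most $1+1/\eta$, then
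\[
\mathcal D(U,U')=U\log\frac U{U'}-U+U'=\int_0^1\frac{(1-t)(U-U')^2}{(1-t)U'+tU}\,dt
\]
is admissible with the same ratio. Taking $U'=1$ shows that $\ell(L)$ and $\ell(w_i+\eta)$ are admissible. Next, on $\Delta$,
\[
L=\sum_i\gamma_i(w_i+\eta),\qquad\gamma_i=\lambda_i+\frac{\lambda_0-\eta\sum_{j\ge1}\lambda_j}{1+k\eta}\in[0,2].
\]
With $\Gamma=\sum_i\gamma_i\ge s/2$, we have
\[
\sum_i\gamma_i\,\mathcal D(w_i+\eta,L/\Gamma)=\sum_i\gamma_i\ell(w_i+\eta)-\ell(L)+L\log\Gamma.
\]
Hence $2\sum_i\ell(w_i+\eta)-\ell(L)$ is admissible. Integrate this function against the negative part of $\nu$, integrate $\ell(L)$ against the positive part, and add the remaining nonnegative multiple of $\sum_i\ell(w_i+\eta)$. All the bounds are uniform in $L$.
\end{proof}

Let $\mathcal A$ be the algebra of holomorphic functions on the Riemann sphere minus $[-2,-1]$ that are real on the real axis and satisfy
\[
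\|f\|=\sum_{j=0}^{k+1}\frac1{j!}\sup\Bigl|\Bigl(t\frac{d}{dt}\Bigr)^jf\Bigr|<\infty.
\]
Let $\mathcal B$ consist of the functions $\sum_n\prod_{i=1}^kf_{ni}(w_i)$ with $f_{ni}\in\mathcal A$ and $\sum_n\prod_i\|f_{ni}\|<\infty$, normed by the infimum of this sum. By the Leibniz rule, $\mathcal A$ and $\mathcal B$ are Banach algebras.

\begin{lemma}\label{lem:representation}
Every $f\in\mathcal B$ agrees on $\Delta$ with an affine function plus $\int\ell(1+\lambda\cdot w)\,d\nu(\lambda)$. Here $\nu$ is a signed measure on $\{\lambda_i\ge0,\ \sum_i\lambda_i\le1\}$ of total variation at most $C_k\|f\|$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:representation}.
\end{proof}

Fix a nonzero smooth function $\chi\ge0$ with compact support in $(1,2)$, and put
\[
R(t)=\int_1^2\frac{t}{t+\tau}\,\chi(\tau)\,d\tau.
\]
The Cauchy transform of a smooth compactly supported density has bounded derivatives of all orders, so $R\in\mathcal A$. Moreover $R(0)=0$, and $R$ is increasing and strictly concave on $[0,1]$. Fix $0<\delta<R(1/k)^k$ and define
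\[
Z(w)=1-\frac1\delta\prod_{i=1}^kR(w_i),\qquad V=\{w\in\Delta:Z(w)=0\}.
\]
Since $\sum_i\log R(w_i)$ is strictly concave, $V$ bounds a convex body in the interior of $\Delta$. It is therefore a sphere of dimension $k-2$.

\begin{proposition}\label{prop:sphere}
For every $k\ge3$ there are $\kappa$, $D$, $c_0>0$ and a function $\psi_0$ with the following properties.
\begin{enumerate}[(a)]
\item $H+\psi_0\le0$ on $\Delta$, with equality exactly on $V$.
\item $\psi_0+f$ is $(\kappa,D)$-admissible for every $f\in\mathcal B$ with $\|f\|\le c_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z_{i,u}$ be obtained from $Z$ by setting $w_i=-u$. Since $R(0)=0$, there is $s\in(0,1/2]$ such that $\|Z_{i,u}-1\|\le1/2$ for all $i$ and all $0\le u\le s$. Thus $Z_{i,u}$ is invertible in $\mathcal B$. The difference quotient
\[
\frac{R(t)-R(-u)}{t+u}=\int_1^2\frac{\tau\chi(\tau)}{(t+\tau)(\tau-u)}\,d\tau
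\]
belongs to $\mathcal A$ and depends continuously on $u$. Therefore
\[
E_{i,u}=\frac1{w_i+u}\Bigl(1-\frac{Z^2}{Z_{i,u}^2}\Bigr)=\frac{Z_{i,u}-Z}{w_i+u}\cdot\frac{Z_{i,u}+Z}{Z_{i,u}^2}
\]
belongs to $\mathcal B$, and is continuous and bounded there for $u\in[0,s]$.

For $0<\eta<s/2$, let $\varrho=\eta/(s-\eta)$ and $g(u)=\min\{u,\varrho(s-u)\}$, so that $0\le g\le\eta$ on $[0,s]$. Two integrations by parts give
\[
\int_0^s\frac{g(u)}{t+u}\,du=\ell(t)-(1+\varrho)\ell(t+\eta)+\varrho\,\ell(t+s).
\]
Define
\[
\psi_0=\sum_{i=1}^k\Bigl\{(1+\varrho)\ell(w_i+\eta)-\varrho\,\ell(w_i+s)+\int_0^sg(u)E_{i,u}\,du\Bigr\}.
\]
Then
\[
H+\psi_0=-Z^2\sum_{i=1}^k\int_0^s\frac{g(u)}{(w_i+u)Z_{i,u}^2}\,du,
\]
which proves (a).

By Lemma~\ref{lem:representation}, $\psi_0-(1+\varrho)\sum_i\ell(w_i+\eta)$ is an affine function plus $\int\ell(L)\,d\nu(L)$, where $\nu$ is carried by the family in Lemma~\ref{lem:margin} and has total variation $O(\eta)$. Fix $\eta$ so small that this variation is at most $1/4$, and take $c_0=1/(4C_k)$. Lemma~\ref{lem:margin} gives (b), since the additional term $\varrho\sum_i\ell(w_i+\eta)$ is itself admissible.
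\end{proof}

\begin{theorem}[Sharpness of the exponent]\label{thm:prominent-lower}
For every $k\ge2$ there are $\kappa$, $D$ and $c>0$ such that
\[
m_\eps(k;\kappa,D)\ge c\log^{k-2}(1/\eps)\qquad(0<\eps\le1/2).
\]
\end{theorem}

\begin{proof}
Since $m_\eps\ge1$, we may assume that $k\ge3$ and that $\eps$ is small. Near a point of $V$ with $w_{k-1}\ne w_k$, the functions $R(w_1),\dots,R(w_{k-2})$ and $Z$ are coordinates on $\Delta$. Indeed, $(\log R)'$ is strictly decreasing, so $Z$ has nonzero derivative in the direction $e_{k-1}-e_k$. Fix a coordinate box $\{|v_i|\le1,\ |Z|\le Z_0\}$, where $v_i$ is an affine function of $R(w_i)$.

Since $\|T_n(v_i)\|\le(1+2\|v_i\|)^n$, there is $C>1$ such that
\[
f_n=C^{-n}\sum_{i=1}^{k-2}T_n(v_i)
\]
has norm at most $c_0$ for every $n\ge1$. For each $i$, choose an interval between consecutive zeros of $T_n$ on which $T_n\ge0$. These choices give at least $\lfloor(n-1)/2\rfloor^{k-2}$ disjoint subboxes. In each, $H+\psi_0+f_n$ attains the value $(k-2)C^{-n}$. On the faces where some $T_n(v_i)$ vanishes it is at most $(k-3)C^{-n}$, and on the faces $|Z|=Z_0$ it is negative for large $n$. So the subboxes are $C^{-n}$-bumps. Apply Lemma~\ref{lem:realize} with the largest $n$ such that $C^{-n}\ge2\eps$.
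\end{proof}

\subsection{Many components and the critical ratio}

\begin{theorem}\label{thm:many}
There is an absolute constant $C$ such that, for all $k\ge3$,
\[
\sup_dm(d,k;1+C/k,3)=\infty.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

\begin{corollary}[Phase transition]\label{cor:transition}
For every $D>0$ we have $\kappa_\ast(2,D)=\infty$. For $k\ge3$ and $D\ge3$,
\[
1<\kappa_\ast(k,D)\le\min\{7,\,1+C/k\},
\]
and $m(d,k;\kappa,D)\ge c(\kappa)\,d$ whenever $\kappa>7$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:subcritical}, \ref{thm:two}, \ref{thm:three} and~\ref{thm:many}. Theorem~\ref{thm:three} extends to $k>3$ by splitting one component into identical copies.
\end{proof}

\section{Connected modal regions}\label{sec:regions}

A Hilbert space $\mathcal H$ of infinite dimension has no Lebesgue measure. By a Gaussian mixture on $\mathcal H$ we mean the function
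\[
\Phi(x)=\sum_{i=1}^k\beta_i\exp\Bigl(-\tfrac12\langle x-\mu_i,A_i(x-\mu_i)\rangle\Bigr),
\]
where $\beta_i>0$, $\mu_i\in\mathcal H$, and the $A_i$ are self-adjoint with $I\preceq A_i\preceq\kappa I$.

\begin{theorem}\label{thm:hilbert}
For every $\kappa>7$, there is a three-component mixture on a separable Hilbert space whose modal set is a simple closed curve. For every $k\ge3$ and some finite $\kappa$, there is a $k$-component mixture whose set of global maxima is homeomorphic to a sphere of dimension $k-2$. In both cases the operators $A_i$ commute.
\end{theorem}

\begin{proof}
Given an admissible function \eqref{eq:admissible}, let $\mathcal H=L^2(\sigma)$ and
\[
q_i(x)=\gamma_i+\int\bigl(b_ix-\tfrac12a_ix^2\bigr)\,d\sigma.
\]
Thus $A_i$ is multiplication by $a_i$, and $\mu_i=b_i/a_i$. Pointwise maximization shows that $\max_x\sum_iw_iq_i(x)=\psi(w)$. The proof of Lemma~\ref{lem:dual}(a) applies without change, and $X$ and $W$ are continuous. The two assertions follow from Propositions~\ref{prop:cubic} and~\ref{prop:sphere}.
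\end{proof}

The finiteness theorems of \citet{AmendolaRodriguez2026} and \citet{Okuno2026} therefore do not extend to infinite dimension, even with a bounded eigenvalue ratio. Their proofs use that the ridgeline map is rational. In our examples it is an integral over a continuum of poles.

\section{Conclusion}\label{sec:conclusion}

An eigenvalue constraint controls the number of modes of a Gaussian mixture in high dimension only in part. It suffices for two components, where the exact maximum is now known. With three or more components it suffices only below a critical ratio, which is at most $7$ and tends to $1$ as $k$ grows. The additional modes above this ratio are necessarily shallow. In every dimension, only $O(\log^{k-2}(1/\eps))$ of them can have prominence $\eps$, and the exponent cannot be lowered.

Several questions remain. We have not determined $\kappa_\ast(3,D)$, and we do not claim that $7$ is optimal. The proof that $\kappa_\ast>1$ is not effective. Both it and the constant in Theorem~\ref{thm:prominent-upper} depend on the bound $D$ for the means, and we do not know whether this dependence is needed. Finally, for $\kappa>7$ the growth of $m(d,k;\kappa,D)$ in $d$ lies between our linear bound and the bound $O_k(d^k)$ of \citet{Nguyen2026}. The unconstrained extremal problem is not settled here.

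\appendix

\section{External results}\label{app:external}

We normalize $dd^c$ so that $dd^c\log|z|$ is the unit mass at $0\in\C$. Products of the currents $dd^cu_i$ are understood in the sense of Bedford and Taylor.

\begin{theorem}[Chern--Levine--Nirenberg inequality and $L^1$ bound]\label{thm:CLN}
Let $Q$ be a compact subset of an open set $U\subset\C^n$. There is a constant $C$ such that all continuous plurisubharmonic functions $u_1,\dots,u_n$ on $U$ satisfy
\[
\int_Qdd^cu_1\wedge\dots\wedge dd^cu_n\le C\,\|u_1\|_{L^1(U)}\prod_{i=2}^n\|u_i\|_{L^\infty(U)}.
\]
Moreover, a family of plurisubharmonic functions on a connected open set is bounded in $L^1_{\mathrm{loc}}$ if it is locally uniformly bounded above and is bounded below at one fixed point.
\end{theorem}

The inequality is \citet[Chapter~III, (3.3)]{Demailly2012} applied to the current $dd^cu_1$, whose mass is locally bounded by the $L^1$ norm of $u_1$. The second statement follows from \citet[Theorem~3.2.12]{Hormander1994}.

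\begin{theorem}[{\citealp{Ax1971}}]\label{thm:Ax}
If $v_1,\dots,v_\rho\in z\,\C[[z]]$ are linearly independent over $\mathbb Q$ and $\rho\ge1$, then $\C(v_1,\dots,v_\rho,e^{v_1},\dots,e^{v_\rho})$ has transcendence degree at least $\rho+1$ over $\C$.
\end{theorem}

\begin{theorem}[{\citealp[Part~V, Problems 75 and 80]{PolyaSzego1976}}]\label{thm:Descartes}
A nonzero real function $\sum_lP_l(s)e^{-y_ls}$, with distinct $y_l$ and $\deg P_l<n_l$, has fewer than $\sum_ln_l$ real zeros. The number of zeros of a Laplace transform $\int_0^\infty e^{-xs}f(s)\,ds$ in its open interval of convergence, counted with multiplicity, is at most the number of sign changes of $f$.
\end{theorem}

\begin{theorem}[{\citealp[Theorems 6.12.2 and 8.1.2]{Szego1975}}]\label{thm:Markov}
Let $\omega_1$ and $\omega_2$ be positive continuous integrable weights on $(-1,1)$, with $\omega_2/\omega_1$ nondecreasing. Then the largest zero of the $n$th orthogonal polynomial for $\omega_2$ is at least that for $\omega_1$. For the weight $(1-t)(1+t)^\beta$ with fixed $\beta>-1$, this zero is $1-(1+o(1))j_{1,1}^2/(2n^2)$.
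\end{theorem}

\section{Proofs and technical results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
Let $a=(\kappa-1)/(\kappa+1)$ and $w=(\frac{1+u}2,\frac{1-u}2)$. After an affine change of variables, $A_1$ and $A_2$ are diagonal with entries $1+\tau_j$ and $1-\tau_j$, where $|\tau_j|\le a$, and $X(\frac12,\frac12)=0$. Conversely, any such pair can be rescaled coordinatewise to have eigenvalues in $[1,\kappa]$. The possible functions $\psi$ are thus
\[
\text{affine}+\frac12\int\frac{u^2}{1+tu}\,d\sigma(t),
\]
where the affine term is arbitrary and $\sigma$ is any positive measure with at most $d$ atoms in $[-a,a]$. Put $\mathcal K(u,t)=(1+tu)^{-3}$. Since $H''=-1/(1-u^2)=-\int_{-1}^1\mathcal K(u,t)(1-|t|)\,dt$, we have
\begin{equation}\label{eq:fsigma}
\Psi''(u)=f_\sigma(u):=\int_{-1}^1\mathcal K(u,t)\,\bigl\{d\sigma(t)-(1-|t|)\,dt\bigr\}.
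\end{equation}
By Lemma~\ref{lem:dual}, it suffices to count local maxima of $\Psi$ in $(-1,1)$. Zeros are counted with multiplicity throughout.

\emph{Sufficiency.} Suppose that $d\ge n$ and $a>t_n$. Let $\sigma$ be the $n$-point Gauss rule for $1-|t|$. The Taylor coefficients of $f_\sigma$ at $0$ are nonzero multiples of the moments of the signed measure in \eqref{eq:fsigma}. Those of order below $2n$ vanish, and that of order $2n$ is negative. With a suitable affine term, $\Psi'(u)=-cu^{2n+1}+O(u^{2n+2})$ for some $c>0$.

The map from $n$ distinct nodes and positive masses to the first $2n$ moments is a local diffeomorphism, its Jacobian being a confluent Vandermonde determinant times the masses. For small $\eta>0$, we can therefore give $\Psi'$ the same coefficients of orders $0,\dots,2n$ as $-c\prod_{l=-n}^n(u-l\eta)$, while keeping the nodes in $[-a,a]$. As $\eta\to0$,
\[
\eta^{-2n-1}\Psi'(\eta v)\longrightarrow-c\prod_{l=-n}^n(v-l)
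\]
locally uniformly. This gives $n+1$ local maxima.

\emph{Two zero counts.} Let $u_l\in(-1,1)$ be distinct. We claim:
\begin{enumerate}[(i)]
\item A nontrivial combination of the functions $\partial_u^j\mathcal K(u_l,\cdot)$, $0\le j<n_l$, has fewer than $\sum_ln_l$ zeros in $(-1,1)$.
\item If $\sigma$ has $N$ atoms, then $f_\sigma$ has at most $2N$ zeros in $(-1,1)$.
\end{enumerate}
With $x=\frac{1+t}{1-t}$ and $y=\frac{1-u}{1+u}$, the kernel $\mathcal K$ equals $(x+y)^{-3}=\frac12\int_0^\infty s^2e^{-xs}e^{-ys}\,ds$ times a positive function of $t$ and a positive function of $u$. So (i) follows from Theorem~\ref{thm:Descartes}. If $f_\sigma$ had $2N+1$ zeros, the signed measure in \eqref{eq:fsigma} would annihilate a space of dimension $2N+1$ of the type in (i). Some nonzero member of that space has a double zero at each atom. By (i) it has no further zeros, so it does not change sign, and its integral is nonzero. This proves (ii).

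\emph{Necessity.} Suppose that $\Psi$ has $n+1$ local maxima. Then $f_\sigma$ has at least $2n$ sign changes, so $\sigma$ has at least $n$ atoms and $d\ge n$. Among measures with at most $d$ atoms for which $f_\sigma$ has at least $2n$ zeros, let $a_0$ be the infimum of the largest modulus of an atom. Sign changes survive a small contraction of the atoms, so $a_0<a$. It remains to show that $a_0\ge t_n$.

The infimum is attained. To see this, take a minimizing sequence and consider
\[
(1-u^2)f_\sigma(u)=(1-u^2)\int\mathcal K(u,t)\,d\sigma(t)-1,
\]
which is holomorphic for $|u|<1/a$. If the masses of $\sigma$ were unbounded, dividing by them would give a limit with exactly two zeros on $[-1,1]$. This contradicts Hurwitz's theorem, as $2n\ge4$. So a subsequence converges. The limit function equals $-1$ at $u=\pm1$, and hence retains $2n$ zeros in $(-1,1)$.

Let $\sigma$ now be a minimizer with $N\ge n$ atoms. Let $u_1,\dots,u_p$ be the zeros of $f_\sigma$, with multiplicities $n_l$ summing to $M\in[2n,2N]$. Suppose that $p\ge2$. As $\sigma$ varies, follow the simple zero $u_l(\sigma)$ of $f_\sigma^{(n_l-1)}$ and impose the $M-p\le2N-2$ conditions
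\[
f_\sigma^{(j)}(u_l(\sigma))=0\qquad(0\le j\le n_l-2,\quad 1\le l\le p).
\]
Regard the $N$ masses and the positions of the $N-2$ nonextreme atoms as unknowns. The motion of $u_l(\sigma)$ does not contribute to the Jacobian, since $f_\sigma^{(j+1)}(u_l)=0$. A linear relation among the rows of the Jacobian would thus give a combination of $M-p$ functions as in (i) that vanishes at every atom, and doubly at $N-2$ of them. That makes $2N-2\ge M-p$ zeros, contrary to (i). By the implicit function theorem, we can move both extreme atoms inward and keep $M$ zeros. This contradicts minimality, so $p=1$.

By the symmetry $(t,u)\mapsto(-t,-u)$, assume $u_1\le0$. As $f_\sigma$ vanishes to order at least $2n$ at $u_1$, the measures $\sigma$ and $(1-|t|)\,dt$ give the same integral to $P(t)(1+tu_1)^{-2n-2}$ whenever $\deg P<2n$. Let $\pi_n$ be the $n$th orthogonal polynomial for $(1-|t|)(1+tu_1)^{-2n-2}$, let $t'$ be its largest zero, and take $P=\pi_n^2/(t-t')$. The integral is then zero. If all atoms were less than $t'$, each would have to be one of the other $n-1$ zeros of $\pi_n$, which is impossible. Hence $a_0\ge t'$, and $t'\ge t_n$ by Theorem~\ref{thm:Markov}.

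\emph{Asymptotics.} Both $(1-|t|)/(1-t)$ and $(1-t)(1+t)^2/(1-|t|)$ are nondecreasing. Theorem~\ref{thm:Markov} gives $1-t_n\sim j_{1,1}^2/(2n^2)$, and so $\kappa_n\sim4n^2/j_{1,1}^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:representation}}\label{app:representation}

\begin{proof}
Let $g$ be bounded and holomorphic on the Riemann sphere minus $[-2,-1]$, and real on the real axis. Cauchy's formula, with the contour collapsed onto the slit, writes $g$ as $g(\infty)$ plus the Cauchy transform of a real density bounded by $\sup|g|/\pi$. Thus
\[
g(t)=\int_{[0,1]}\frac{d\nu_g(\tau)}{1+\tau t},
\]
where $\nu_g$ has total variation at most $2\sup|g|$.

Let $\Theta=\sum_iw_i\partial/\partial w_i$ and $\mathcal P=\prod_{j=-1}^{k-1}(\Theta+j)$, an operator of order $k+1$. The Leibniz rule and the preceding formula express $\mathcal Pf$ as an integral of the products $\prod_i(1+\tau_iw_i)^{-1}$ against a measure of total variation at most $C\|f\|$. By Feynman's parameter formula, each such product is the average of $(1+\sum_i\gamma_i\tau_iw_i)^{-k}$ over $\gamma$ uniform in $\Delta$. Hence, near the nonnegative orthant,
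\[
\mathcal Pf=\int(1+\lambda\cdot w)^{-k}\,d\nu_0(\lambda),
\]
where $\nu_0$ has the required support and total variation at most $C\|f\|$.

With $x=\lambda\cdot w$, direct calculation gives
\[
\Theta(\Theta-1)\,\ell(1+x)=x-1+\frac1{1+x},\qquad(\Theta+j)(1+x)^{-j}=j(1+x)^{-j-1}.
\]
So $\mathcal P\ell(1+x)$ equals $(k-1)!\,(1+x)^{-k}$ plus an affine function. With $\nu=\nu_0/(k-1)!$, the operator $\mathcal P$ therefore maps $f-\int\ell(1+\lambda\cdot w)\,d\nu$ to an affine function. Since $\mathcal P$ multiplies each homogeneous Taylor term of degree at least two by a nonzero constant, this analytic function is itself affine.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

\begin{proof}
By Theorem~\ref{thm:three}, and by enlarging $C$, we may assume that $k$ is large. Put $e(\theta)=(\cos\theta,\sin\theta)$, $\theta_i=2\pi i/k$ and $z(w)=\sum_iw_ie(\theta_i)$. For $z$ near $0\in\R^2$,
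\[
\max\{H(w):z(w)=z\}=\log k-\mathcal J_k(z),
\]
where $\mathcal J_k$ is the Legendre transform of $x\mapsto\log(k^{-1}\sum_ie^{x\cdot e(\theta_i)})$. The preimage under $z(\cdot)$ of a bump of $f-\mathcal J_k$ is thus a bump of $H+f\circ z$. We construct $f$ so that $f-\mathcal J_k$ has a circle of maxima.

In polar coordinates, $\mathcal J_k(\rho e(\theta))$ is the value at $(\rho,0)$ of the Legendre transform of $\log S_k(\cdot,\theta)$, where
\[
S_k(x,\theta)=\frac1k\sum_ie^{x\cdot e(\theta_i-\theta)}.
\]
The terms of $S_k$ of degree below $k$ in $x$ agree with those of the circular average $S_\infty(x)=\frac1{2\pi}\int_0^{2\pi}e^{x\cdot e(\vartheta)}\,d\vartheta$. For complex $x$ and $\theta$ with $\|x\|\le1/10$ and $|\operatorname{Im}\theta|\le\log k$, it follows that
\[
|S_k-S_\infty|\le2\sum_{n\ge k}\frac{(k/10)^n}{n!}=O(3^{-k}).
\]
The Hessian of $\log S_\infty$ at $0$ is $I/2$, and its Legendre transform is the radial function $\mathcal J_\infty(\rho)=\rho^2+\rho^4/4+O(\rho^6)$. The holomorphic implicit function theorem gives an absolute constant $\rho_0>0$ such that
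\[
E(\rho,\theta)=\mathcal J_k(\rho e(\theta))-\mathcal J_\infty(\rho)
\]
is holomorphic and $O(3^{-k})$ for $|\rho|<2\rho_0$ and $|\operatorname{Im}\theta|<\log k$. We take $\rho_0$ small enough that $\mathcal J_\infty'(\rho_0)/\rho_0<\min\{3,\mathcal J_\infty''(\rho_0)\}$. The $n$th Fourier coefficients of $E(\rho_0,\cdot)$ and $\partial_\rho E(\rho_0,\cdot)$ are $O(3^{-k}k^{-|n|})$.

For $R>1$ and a continuous periodic function $g$, let
\[
f_{R,g}(z)=\frac1{2\pi}\int_0^{2\pi}\frac{g(\vartheta)}{R-z\cdot e(\vartheta)}\,d\vartheta.
\]
On the circle of radius $\rho$, its $n$th Fourier coefficient is $\hat g(n)\,c_n(R,\rho)$, where
\[
c_n=\frac1{\sqrt{R^2-\rho^2}}\Bigl(\frac{\rho}{R+\sqrt{R^2-\rho^2}}\Bigr)^{|n|},\qquad
\partial_\rho\log c_n=\frac\rho{R^2-\rho^2}+\frac{|n|R}{\rho\sqrt{R^2-\rho^2}}.
\]
Take $R_1=\rho_0k/8$ and $R_2=2R_1$. At $\rho=\rho_0$, both values of $c_n$ are at least $ck^{-1}(2/k)^{|n|}$. The two logarithmic derivatives are $O(1+|n|)$ and differ by at least $ck^{-2}$, since both terms decrease with $R$. Solving a $2\times2$ linear system for each $n$, we obtain real functions $g_1$ and $g_2$ with
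\[
\hat g_l(n)=O\bigl(k^3(1+|n|)\,3^{-k}2^{-|n|}\bigr),
\]
such that $f_{R_1,g_1}+f_{R_2,g_2}-E$ vanishes together with its gradient on the circle $\rho=\rho_0$. For large $k$, we have $|g_l|\le2^{-k}$.

Add the constant $2^{1-k}$ to each $g_l$. This makes $g_l\ge2^{-k}$, and changes $f_{R_l,g_l}$ by a radial function that is small together with its derivatives. Put
\[
f(z)=\tfrac\beta2\|z\|^2+f_{R_1,g_1}(z)+f_{R_2,g_2}(z).
\]
We can choose $\beta=\mathcal J_\infty'(\rho_0)/\rho_0+o(1)$ so that $f-\mathcal J_k$ has zero gradient on the circle. Its second radial derivative there is $\beta-\mathcal J_\infty''(\rho_0)+o(1)<0$. So the circle consists of local maxima of equal height.

Given $n$, add $\eta\cos n\vartheta$ to $g_1$, with $0<\eta\le2^{-k}$. This adds $\eta\,c_n(R_1,\rho)\cos n\theta$ to $f$. If $\eta$ is small enough, the $n$ sectors of a thin annulus on which $\cos n\theta\ge0$ are disjoint bumps of $f-\mathcal J_k$.

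Finally, the denominators $R_l-z(w)\cdot e(\vartheta)$ have coefficients in $[R_l-1,R_l+1]$, and the quadratic term has denominator $1$. Hence $f\circ z$ is admissible with ratio $(R_1+1)/(R_1-1)=1+O(1/k)$ and with $\int b_i^2\,d\sigma\le\beta+o(1)<9$. Lemma~\ref{lem:realize} gives a mixture with at least $n$ modes, and $n$ is arbitrary.
\end{proof}

\end{document}
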